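# Second-order supervised Laplacian embedding has at most three informative coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order supervised Laplacian embedding builds a reduced predictor one coordinate at a time. Each coordinate is chosen so that the squared distance between two observations varies as much as possible with their responses. We ask how many coordinates this procedure can extract from the sufficient predictor. We first show that noise alone can raise the criterion to the level $2M$, where $M$ is the largest $\chi^2$-divergence between a conditional distribution of the response and its marginal distribution. For finite $M$, we then find the sharp amount of dependence that any other function needs to reach this level. Finally, we prove that in no model can four uncorrelated functions other than noise reach it, although three can exceed it. Thus the embedding has at most three informative coordinates, whatever the structural dimension, and its joint version has none in dimension two or more. The proofs need no completeness, uniqueness or constant variance assumption.

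## 1 Introduction

Nonlinear sufficient dimension reduction (SDR) seeks a transformation $f_0(X)$ of a predictor $X\in\mathbb R^p$ such that the response $Y$ is independent of $X$ given $f_0(X)$. One takes $f_0(X)$ to be minimal, so that it generates the central $\sigma$-field (Lee et al., 2013). Luo (2026) connected this problem with a supervised version of Laplacian embedding (Belkin and Niyogi, 2003), and used the connection to propose a new method.

Let $(X^*,Y^*)$ be an independent copy of $(X,Y)$. Let $\mathcal B^d$ be the set of $\mathbb R^d$-valued functions $\psi(X)$ with mean zero and identity covariance matrix. Second-order supervised Laplacian embedding is based on the criterion
$$
\mathcal G(\psi)=\operatorname{var}\big[E\{|\psi(X)-\psi(X^*)|^2\mid Y,Y^*\}\big]. \tag{1}
$$
Its $k$th coordinate $\psi_{0,k}$ maximises (1) over the members of $\mathcal B^1$ that are uncorrelated with $\psi_{0,1},\ldots,\psi_{0,k-1}$. A joint version maximises (1) over $\mathcal B^d$.

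Call $\psi$ *informative* if it is a function of $f_0(X)$, and *noise* if $E\{\psi\mid f_0(X)\}=0$. Theorem 4 of Luo (2026) states that every $\psi_{0,k}$ is informative. It assumes a uniqueness condition, labelled (C5), and a condition, labelled (C6), that every $\psi_{0,k}$ scores higher than every noise function. This raises a question that does not appear to have been studied: how many uncorrelated functions can score as high as noise? One might expect the number to grow with the complexity of the model. The following example shows otherwise.

**Example 1.** Let $X=(Z,U)$, where $Z$ is uniform on $\{1,\ldots,K\}$ and $U$ is independent of $Z$ and uniform on $(0,1)$. Let $Y=Z$. The noise function $K^{1/2}I(Z=1)\operatorname{sign}(U-1/2)$ scores $2(K-1)$. The standardised indicator of one class scores $2(K-1)+2/(K-1)$, which is the maximum. For $K=2,3,4$, the embedding has respectively one, two and three informative coordinates, provided that ties at $K=4$ are broken against noise. For every $K\ge5$ it has exactly one, which separates a single class from the others.

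In this paper, we prove that three is the maximum over all models in which noise has a bounded score. In all other models the criterion is unbounded. We also give a sharp necessary condition for there to be even one informative coordinate, and show that a coordinate exists and is informative whenever the supremum at its step exceeds the noise level.

The closest earlier result is the theorem of Luo (2026) just described. The idea behind (1) goes back to second-order linear SDR, and especially to directional regression (Li and Wang, 2007), which uses $E\{(X-X^*)(X-X^*)^{\mathsf T}\mid Y,Y^*\}$. Identity (3) below is the analogue of their expansion in inverse moments. Lee et al. (2013) introduced generalised sliced inverse regression (GSIR) and a second-order counterpart based on conditional variances. Recent work on convergence rates (Choi et al., 2026) and exhaustiveness (Tang and Li, 2024; Xu et al., 2025) concerns other criteria.

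In Example 1, our first inequality reduces to the classical bound on sample kurtosis (Dalén, 1987; see Cox, 2010, for its history). Our use of Bessel's inequality is in the tradition of skewness–kurtosis inequalities (Móri et al., 1993). The existence argument follows the splitting idea of Brezis and Lieb (1983).

Section 2 determines the noise level and the dependence needed to reach it. Section 3 bounds the number of informative coordinates. Section 4 treats variants of the criterion, and Section 5 applies the results to the simulation models of Luo (2026). All proofs are in the Supplementary Material at the end.

We work at the population level, assume that $X$ and $Y$ are not independent, and ignore null sets. We write $H$ for the space of centred square-integrable functions of $Y$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

## 2 The noise level of the criterion

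Two measures of dependence govern (1):
$$
M=\sup_{h\in H,\ \|h\|=1}\operatorname{ess\,sup}\,[E\{h(Y)\mid X\}]^2,\qquad
\rho^2=\sup_{h\in H,\ \|h\|=1}\operatorname{var}[E\{h(Y)\mid X\}]. \tag{2}
$$
The first is the essential supremum over $x$ of the $\chi^2$-divergence of $P_{Y\mid X=x}$ from $P_Y$. The second is the squared maximal correlation. They satisfy $0<\rho^2\le\min(1,M)$.

For $\psi\in\mathcal B^1$, put
$$
m(\psi)=E(\psi\mid Y),\qquad s(\psi)=E(\psi^2\mid Y)-1,\qquad r(\psi)=\|m(\psi)\|^2\le\rho^2 .
$$
For $\psi=(\psi_1,\ldots,\psi_d)\in\mathcal B^d$, write $m_j,s_j,r_j$ for these quantities at $\psi_j$. The conditional expectation in (1) equals
$$
2d+\sum_j s_j(Y)+\sum_j s_j(Y^*)-2\sum_j m_j(Y)m_j(Y^*).
$$
The three sums are uncorrelated, so
$$
\mathcal G(\psi)=2\Big\|\sum_j s_j\Big\|^2+4\sum_{i,j}\langle m_i,m_j\rangle^2 . \tag{3}
$$
For $d=1$ this is $2\|s\|^2+4r^2$.

A noise function has $m=0$. However, its magnitude may depend on $f_0(X)$, so $s$ need not vanish. The following condition says that $X$ contains some noise to be removed.

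(N) Some function $U$ of $X$ is uniform on $(0,1)$ and independent of $f_0(X)$.

One continuous predictor variable independent of $f_0(X)$ is enough for Condition (N).

**Proposition 1.** *Under Condition (N), the supremum of $\mathcal G$ over noise functions in $\mathcal B^d$ is $2d^2M$, even under finitely many additional orthogonality constraints. With or without (N), if $M<\infty$, $E(\psi\mid Y)=0$ and $\mathcal G(\psi)\ge2d^2M$, then $\psi$ is noise and vanishes outside one atom of $f_0(X)$.*

If $M=\infty$, the criterion therefore has no finite maximum under (N). **Unless stated otherwise, we assume from now on that $M<\infty$.**

We call $\psi\in\mathcal B^1$ *competitive* if it is not noise and $\mathcal G(\psi)\ge2M$. Such a function must gain enough from the second term of (3) to make up for what it loses in the first. The next theorem gives the exact trade-off.

**Theorem 1.** *Every $\psi\in\mathcal B^1$, with $r=r(\psi)$, satisfies*
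$$
\mathcal G(\psi)\le \frac{2(M-r)^2}{M}+4r^2 . \tag{4}
$$
*Consequently, every competitive function satisfies*
$$
r\ge\frac{2M}{2M+1}. \tag{5}
$$
*For every pair $(M,\rho)$ with $0<\rho^2\le\min(1,M)$, there is a model with these values, satisfying Condition (N), in which an informative function with $r=\rho^2$ attains equality in (4).*

Thus $\rho^2=2M/(2M+1)$ is the exact boundary below which no model has a competitive function. Since $r\le M$, (5) forces $r\ge1/2$. Hence the conditional mean given $Y$ explains at least half the variance of any competitive function. In particular, a function with constant conditional mean, which is the kind that second-order methods are designed to find, is never competitive. By (4), no function exceeds the noise level by more than $2/M$.

## 3 The number of informative coordinates

Theorem 1 does not bound the number of competitive functions uniformly over models. In Example 1, every informative function has $r=1$, and all $K$ standardised class indicators are competitive. Their pairwise correlations are only $-1/(K-1)$. Our main result shows that removing even these small correlations costs too much.

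**Theorem 2.** *In no model are there four mutually uncorrelated competitive functions. For every $M\ge3$, there is a model with this value of $M$, satisfying Condition (N), in which three mutually uncorrelated informative functions have $\mathcal G>2M$.*

The proof combines two inequalities. The first shows that, for a competitive function, $s$ has a large component along $m$. The second shows that this alignment reduces the total score of an uncorrelated family by an amount that grows with the size of the family.

Applied to Example 1, Theorem 2 gives a fact about data matrices. On $n$ observations, the sample kurtosis of one variable can be as large as $n-2+1/(n-1)$. Nevertheless, at most three mutually uncorrelated variables can have sample kurtosis $n-2$ or more.

We now return to the sequential procedure. Suppose that $\psi_{0,1},\ldots,\psi_{0,k-1}$ exist, with ties broken arbitrarily, and let $\gamma_k$ be the supremum of $\mathcal G$ at step $k$.

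**Theorem 3.** *Under Condition (N), $\gamma_k\ge2M$ and the following hold.*

*(i) Every maximiser at step $k$ is either informative, or noise that vanishes outside one atom of $f_0(X)$.*

*(ii) If $\gamma_k>2M$, then a maximiser exists and every maximiser is informative.*

*(iii) At most three coordinates are informative, and $\gamma_k=2M$ for $k\ge4$. If $f_0(X)$ has no atoms, then one of the first four steps has no maximiser.*

Example 1 with $K=4$ attains the bound in (iii). Part (ii) gives the informativeness asserted in Theorem 4 of Luo (2026) without assuming that a maximiser exists or is unique.

Part (iii) shows that, under (N), Condition (C6) of that paper fails at $k=4$ at the latest. It is stated there that (C6) follows from completeness, that is, from injectivity of $\psi\mapsto E(\psi\mid Y)$ on informative functions. This implication does not hold: Example 1 is complete, and for $K\ge5$ it violates (C6) at $k=2$. The first-order results of that paper are unaffected.

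Restricting the search to a reproducing kernel Hilbert space that is dense in $L_2$ does not remove the bound. Since $\mathcal G$ is continuous in $L_2$ when $M<\infty$, a maximiser over such a space is also an unrestricted maximiser. Penalised and finite-dimensional versions are different optimisation problems, and Theorem 3 does not cover them.

## 4 Variants of the criterion and the connection with GSIR

One might suspect that the bound comes from extracting the coordinates one at a time. In fact, joint maximisation does worse.

**Theorem 4.** *For $d\ge2$, every $\psi\in\mathcal B^d$ satisfies*
$$
\mathcal G(\psi)\le2d^2M-2(2d-3)\sum_{j=1}^d r_j .
$$
*Under Condition (N), every maximiser of $\mathcal G$ over $\mathcal B^d$ is therefore noise, and there is no maximiser if $f_0(X)$ has no atoms.*

The bound comes instead from the relative weight of the two terms in (3). For $\lambda>0$ and $d=1$, let $\mathcal G_\lambda=2\|s\|^2+4\lambda r^2$, so that $\mathcal G=\mathcal G_1$. The weight in (1) is exactly critical.

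**Proposition 2.** *Under Condition (N), sequential maximisation of $\mathcal G_\lambda$ gives at most three informative coordinates if $\lambda\le1$. If $\lambda>1$, it gives at least $K-\max(4,K/\lambda)$ informative coordinates in Example 1, so no universal bound exists.*

The limit $\lambda\to\infty$ has a natural meaning. Luo (2026) centres a similarity measure by removing its row and column means. If the conditional expectation in (1) is centred in the same way, its variance becomes $4\sum_{i,j}\langle m_i,m_j\rangle^2$. The matrix $(\langle m_i,m_j\rangle)$ is a compression of the operator $\psi\mapsto E\{E(\psi\mid Y)\mid X\}$, which is compact when $M<\infty$. By the Courant–Fischer theorem, the $d$ leading eigenfunctions of this operator maximise the centred criterion. These are the population GSIR predictors. Centring thus lowers the noise level to zero and returns a first-order method.

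## 5 The simulation models revisited

Luo (2026) leaves the second-order method out of the simulation studies, pending an implementation. Our results determine its population behaviour in the first three models used there, all of which satisfy Condition (N). Below, $N$ is standard normal with distribution function $\Phi$, and the errors are independent $N(0,1/9)$ variables.

In Model 1, $Y$ is binary with logit $3(X^{(1)}-X^{(2)})$, which is distributed as $3N$. Hence $M=1$. Since $\cosh x\le e^{x^2/2}$,
$$
\rho^2=E\tanh^2(3N/2)\le1-Ee^{-9N^2/4}=1-(11/2)^{-1/2}<0.58<\tfrac23 .
$$
As $f_0(X)$ has no atoms, Theorems 1 and 3 show that the first coordinate does not exist.

In Model 2, $Y=|X^{(1)}|+|X^{(2)}+1|+\varepsilon$ with $X$ standard normal. Take $h$ in (2) to be the standardised indicator of $\{Y>t\}$. This gives $M\ge P(Y\le t)/P(Y>t)$ for all $t$. Thus $M=\infty$, and the criterion is unbounded on noise.

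In Model 3, $Y=\sum_{i=1}^2\operatorname{sign}(X^{(i)}+\varepsilon^{(i)})$, where the $X^{(i)}$ are independent and uniform on $(-2,2)$. Let $t_i=2\Phi(3X^{(i)})-1$. The orthonormal basis $Y/\sqrt2$, $Y^2/2-1$ of $H$ has conditional means $(t_1+t_2)/\sqrt2$ and $t_1t_2$, which are uncorrelated. Hence $M>2.9$. Since $\int_{\mathbb R}\Phi(1-\Phi)=\pi^{-1/2}$,
$$
\rho^2=Et_1^2=1-\frac13\int_{-6}^6\Phi(1-\Phi)<0.82<0.85<\frac{2M}{2M+1}.
$$
Again $f_0(X)$ has no atoms, and the first coordinate does not exist.

## Supplementary Material

### S1 Preliminaries

Let $M<\infty$ and let $(h_k)$ be an orthonormal basis of $H$. Applying (2) to all finite rational combinations of the $h_k$ gives $\sum_k\{E(h_k\mid X)\}^2\le M$ almost surely. So
$$
\Psi=\sum_kE(h_k\mid X)\,h_k
$$
is a random element of $H$ with $\langle\Psi,h\rangle=E(h\mid X)$. Equivalently, $1+\Psi$ is the density of $P_{Y\mid X}$ with respect to $P_Y$. A sub-$\sigma$-field of $\sigma(X)$ is sufficient exactly when all the $E(h\mid X)$ are measurable with respect to it. Hence $\Psi$ and $f_0(X)$ generate the same $\sigma$-field. Moreover,
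$$
\|\Psi\|^2\le M,\qquad E\Psi=0,\qquad E\langle\Psi,h\rangle^2\le\|h\|^2 . \tag{S1}
$$

Testing against bounded $h$ shows that $E(g\Psi)=E(g\mid Y)-Eg$ for integrable $g(X)$. In particular,
$$
m(\psi)=E(\psi\Psi),\qquad s(\psi)=E(\psi^2\Psi).
$$
For mutually uncorrelated $\psi_j\in\mathcal B^1$ and real $\beta_j$, we have
$$
\sum_jr_j\le M,\qquad \Big\|\sum_j\beta_jm_j\Big\|^2\le\sum_j\beta_j^2 . \tag{S2}
$$
The first is Bessel's inequality for $\Psi$. The second holds because conditional expectation is a contraction.

### S2 Proof of Proposition 1

For the lower bound we allow $M=\infty$. Given $0<c<\sqrt M$, choose a unit vector $h\in H$ such that $A=\{E(h\mid X)>c\}$ has positive probability. This event is determined by $f_0(X)$. Put
$$
\psi_j=P(A)^{-1/2}I_A\,g_j(U),
$$
where $g_1,\ldots,g_d$ are centred and orthonormal in $L_2(0,1)$. That space is infinite-dimensional, so any finite number of orthogonality constraints can be met.

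By sufficiency, $U$ is independent of $(f_0(X),Y)$. So $\psi$ is a noise function in $\mathcal B^d$, and each $s_j$ equals $P(A\mid Y)/P(A)-1$. Since $\langle s_j,h\rangle>c$, (3) gives $\mathcal G(\psi)>2d^2c^2$.

Now let $M<\infty$ and $E(\psi\mid Y)=0$, which holds in particular for noise. With $\bar s=d^{-1}E(|\psi|^2\Psi)$, we have $\mathcal G(\psi)=2d^2\|\bar s\|^2$ and
$$
0\le d^{-1}E\big(|\psi|^2\|\Psi-\bar s\|^2\big)\le M-\|\bar s\|^2 .
$$
Thus $\mathcal G(\psi)\le2d^2M$. Equality forces $\psi$ to vanish outside the atom $\{\Psi=\bar s\}$. As $E\psi=0$, it follows that $E(\psi\mid\Psi)=0$. ∎

### S3 Proof of Theorem 1

We show that
$$
\|s\|\le(M-r)/\sqrt M . \tag{S3}
$$
Fix a unit vector $e\in H$, and put $z=\Psi/\sqrt M$ and $u=\langle z,e\rangle$. Write $m/\sqrt M=be+v$ with $v\perp e$, and let $\eta=\psi+b$. Since $|\langle z,v\rangle|\le\|v\|(1-u^2)^{1/2}$,
$$
(1-u)\eta^2-2\eta\langle z,v\rangle+(1+u)\|v\|^2\ge0 .
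$$
We have $Ez=0$ and $E(\psi u)=b$. The three terms therefore have expectations $1-\langle s,e\rangle/\sqrt M-b^2$, $-2\|v\|^2$ and $\|v\|^2$. Because $b^2+\|v\|^2=r/M$, we obtain $\langle s,e\rangle\le(M-r)/\sqrt M$. This proves (S3), and (4) follows from (3).

The right side of (4) equals $2M+2r\{(2+1/M)r-2\}$. A competitive function has $r>0$ by Proposition 1, so (5) follows.

For sharpness, let $X=(Z,U)$, where $Z$ is Bernoulli with success probability $\pi=\rho^2/(M+\rho^2)\le1/2$ and $U$ is an independent uniform variable. Using an independent coin, set $Y=Z$ with probability $\rho^2$ and $Y=-1$ otherwise. Let $\psi$ be the standardised version of $Z$. Then $\|m\|^2=\rho^2$ and $\Psi=\psi m$. So the quantities in (2) are $\rho^2(1-\pi)/\pi=M$ and $\rho^2$. Finally, $s=(E\psi^3)m$ has norm
$$
\rho(1-2\pi)\{\pi(1-\pi)\}^{-1/2}=(M-\rho^2)/\sqrt M . \qquad ∎
$$

### S4 Two inequalities

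When $r>0$, let $\alpha=\langle s,m\rangle/\sqrt r$ be the component of $s$ along $m$, and let $\omega=(\|s\|^2-\alpha^2)^{1/2}$.

**Lemma 1.** *If $M>2$ and $\psi\in\mathcal B^1$ has $r>0$, then*
$$
\frac{M}{M-r}\,\alpha^2+\frac{2}{2-r}\,\omega^2\le M-r . \tag{S4}
$$
*If $\psi$ is also competitive, then*
$$
\alpha^2\ge\frac{(M-r)(M+2-5r)}{M-2}. \tag{S5}
$$

*Proof.* Write $s=\alpha a+\omega f$, where $a=m/\sqrt r$ and $f\perp a$ is a unit vector; take $f=0$ if $\omega=0$. Put
$$
\xi=\langle\Psi,a\rangle,\qquad \zeta=\langle\Psi,f\rangle,\qquad \nu=\xi-\sqrt r\,\psi .
$$
Both $\zeta$ and $\nu$ are orthogonal to $1$ and $\psi$. By (S1), $\xi^2+\zeta^2\le M$, $E\zeta^2\le1$ and $E\nu^2\le1-r$.

For real $\beta$, let $\eta=\psi+\beta$ and $c=\alpha+\beta\sqrt r$. The projections of $\eta\xi$ and $\eta\zeta$ on the span of $1$ and $\psi$ are $\sqrt r+c\psi$ and $\omega\psi$. Hence, for real $t$,
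$$
\begin{aligned}
0&\le E(\eta\xi-\sqrt r-c\psi-t\zeta)^2+E(\eta\zeta-\omega\psi+t\nu)^2\\
&=E\{\eta^2(\xi^2+\zeta^2)\}-r-c^2-\omega^2-2tE\{\eta\zeta(\xi-\nu)\}+t^2(E\zeta^2+E\nu^2)\\
&\le M(1+\beta^2)-r-c^2-\omega^2-2t\sqrt r\,\omega+t^2(2-r).
\end{aligned}
$$
Taking $t=\sqrt r\,\omega/(2-r)$ and $\beta=\sqrt r\,\alpha/(M-r)$ gives (S4).

Multiplying (S4) by $2-r$ and substituting $\omega^2=\|s\|^2-\alpha^2$ gives
$$
\frac{r(M-2)}{M-r}\,\alpha^2\ge2\|s\|^2-(2-r)(M-r).
$$
A competitive function has $\|s\|^2\ge M-2r^2$, so the right side is at least $r(M+2-5r)$. ∎

**Lemma 2.** *Let $\psi_1,\ldots,\psi_n\in\mathcal B^1$ be mutually uncorrelated with every $r_j>0$. Put $S=\sum_jr_j$ and $D_j=M-r_j-(S-1)/2$, and suppose that every $D_j>0$. Then*
$$
\sum_j\big(M-r_j-\|s_j\|^2\big)\ge\sum_j\frac{r_j\alpha_j^2}{D_j}. \tag{S6}
$$
*Let $\beta_j=\sqrt{r_j}\,\alpha_j/D_j$ and $T_{ij}=E(\psi_i\psi_j\Psi)$. If equality holds in (S6), then*
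$$
(\psi_j+\beta_j)\Psi=m_j+\sum_i\psi_i(T_{ij}+\beta_jm_i),\qquad
T_{ij}=-\tfrac12(\beta_jm_i+\beta_im_j)\quad(i\ne j). \tag{S7}
$$

*Proof.* Apply Bessel's inequality to the $H$-valued function $(\psi_j+\beta_j)\Psi$ and the orthonormal system $1,\psi_1,\ldots,\psi_n$. This gives
$$
M(1+\beta_j^2)\ge E\|(\psi_j+\beta_j)\Psi\|^2\ge r_j+\sum_i\|T_{ij}+\beta_jm_i\|^2 . \tag{S8}
$$
Here $T_{jj}=s_j$ and $T_{ij}=T_{ji}$. For $i<j$, the parallelogram law gives
$$
\|T_{ij}+\beta_jm_i\|^2+\|T_{ij}+\beta_im_j\|^2\ge\tfrac12\|\beta_jm_i-\beta_im_j\|^2 . \tag{S9}
$$
By Lagrange's identity and (S2),
$$
\sum_{i<j}\|\beta_jm_i-\beta_im_j\|^2=S\sum_j\beta_j^2-\Big\|\sum_j\beta_jm_j\Big\|^2\ge(S-1)\sum_j\beta_j^2 .
$$
Summing (S8) over $j$ and inserting these bounds, we obtain
$$
\sum_j\big(M-r_j-\|s_j\|^2\big)\ge\sum_j\big(2\beta_j\sqrt{r_j}\,\alpha_j-\beta_j^2D_j\big).
$$
With the stated $\beta_j$, this is (S6). Equality requires equality in (S8) and (S9), which gives (S7). ∎

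### S5 Proof of Theorem 2

Suppose that $\psi_1,\ldots,\psi_4$ are competitive and mutually uncorrelated. By (5) and (S2), $8M/(2M+1)\le S\le M$. Hence $M\ge7/2$, and then $r_j\ge7/8$ by (5). Put
$$
\mu=M-2\ge\tfrac32,\qquad \delta_j=1-r_j\in[0,\tfrac18],\qquad \Delta=\sum_j\delta_j=4-S .
$$
Then $D_j=(\mu-\tfrac12+\tfrac12\Delta)+\delta_j$, and the bracket is at least one. So both lemmas apply.

*Step 1: reduction to an equality case.* By (S5),
$$
\alpha_j^2\ge\frac{(\mu+1+\delta_j)(\mu-1+5\delta_j)}{\mu}\ge\mu-\frac1\mu+\Big(6+\frac4\mu\Big)\delta_j .
$$
Subtracting $D_j$ and using $\mu-2+\Delta=M-S$ gives
$$
\alpha_j^2-D_j\ge\frac12-\frac1\mu-\frac\Delta2+\Big(5+\frac4\mu\Big)\delta_j
\ge\frac{M-S}{2\mu}+\Big(1+\frac1\mu\Big)\Big(4\delta_j-\frac\Delta2\Big). \tag{S10}
$$

Let $w_j=r_j/D_j$. The ranges of $r_j$ and $D_j$ give $w_{\max}/w_{\min}\le(8/7)(9/8)<2$. Multiplying (S10) by $w_j$ and summing over the four indices yields
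$$
\sum_jw_j\alpha_j^2\ge S+\frac{M-S}{2\mu}\sum_jw_j+\Big(1+\frac1\mu\Big)(4w_{\min}-2w_{\max})\Delta .
$$
The last two terms are nonnegative. On the other hand, Lemma 2 and $\|s_j\|^2\ge M-2r_j^2$ give
$$
\sum_jw_j\alpha_j^2\le\sum_j\big(M-r_j-\|s_j\|^2\big)\le\sum_j(2r_j^2-r_j)\le S .
$$
Therefore $\Delta=0$, $M=S=4$, and equality holds in (S6). Also $\alpha_j^2\ge3/2$, so every $\beta_j$ in Lemma 2 is nonzero.

*Step 2: the equality case is impossible.* Since $r_j=1$, (S1) gives
$$
E(\langle\Psi,m_j\rangle-\psi_j)^2\le1-2+1=0 .
$$
Thus $\langle\Psi,m_j\rangle=\psi_j$, and the $m_j$ are orthonormal.

Take the inner product of the first identity in (S7) with $m_k$. This shows that every product $\psi_j\psi_k$ lies in the span of $1,\psi_1,\ldots,\psi_4$. For $i\ne j$, the coefficients of $\psi_i\psi_j$ in this basis are $E(\psi_i\psi_j)=0$ and $E(\psi_i\psi_j\psi_k)=\langle T_{ij},m_k\rangle$. The second identity in (S7) now gives
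$$
\psi_i\psi_j=-\tfrac12(\beta_j\psi_i+\beta_i\psi_j)\qquad(i\neq j).
$$
Applying this twice,
$$
\begin{aligned}
4(\psi_1\psi_2)\psi_3&=\beta_2\beta_3\psi_1+\beta_1\beta_3\psi_2+2\beta_1\beta_2\psi_3,\\
4(\psi_1\psi_3)\psi_2&=\beta_2\beta_3\psi_1+2\beta_1\beta_3\psi_2+\beta_1\beta_2\psi_3 .
\end{aligned}
$$
The left sides agree, so $\beta_1\beta_2=0$. This is a contradiction.

*Step 3: three functions can exceed the noise level.* Given $M\ge3$, put $\pi=1/(M+1)$. Let $X=(Z,U)$ and $Y=Z$, where $U$ is an independent uniform variable and $Z$ takes the values $1,2,3,4$ with probabilities $\pi,\pi,\pi,1-3\pi$. The smallest probability is $\pi$, so the first quantity in (2) is $1/\pi-1=M$.

Put $x=(1-3\pi)^{1/2}$ and $a=(1-x)/3$, so that $\pi=2a-3a^2=a(1+x)$. For $j=1,2,3$, let
$$
\psi_j=\begin{cases}\pi^{-1/2}\{I(Z=j)-a\},&Z\le3,\\ -\pi^{1/2}/x,&Z=4.\end{cases}
$$
Then $E\psi_j=0$ and $E(\psi_i\psi_j)=I(i=j)-2a+3a^2+\pi=I(i=j)$. By (3), $\mathcal G(\psi_j)=2E\psi_j^4+2$. Hence
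$$
\frac\pi2\{\mathcal G(\psi_j)-2M\}=(1-a)^4+2a^4+\frac{\pi^3}{x^2}+2\pi-1=\frac{a^3(1+3x)}{x^2}>0 . \qquad ∎
$$

### S6 Proof of Theorem 3

Proposition 1 gives $\gamma_k\ge2M$.

(i) We use induction on $k$. Let $\psi$ be a maximiser. Put $\psi'=E\{\psi\mid f_0(X)\}$, $\psi''=\psi-\psi'$ and $\tau=E\psi'^2$, and suppose that $0<\tau<1$. Each earlier coordinate is informative or noise, so $\chi=\psi'/\sqrt\tau$ is feasible at step $k$. Since $\Psi$ is a function of $f_0(X)$,
$$
m(\psi)=\sqrt\tau\,m(\chi),\qquad s(\psi)=\tau s(\chi)+E(\psi''^2\Psi).
$$
The last term has norm at most $(1-\tau)\sqrt M$. By convexity of the squared norm,
$$
\gamma_k\le\tau\,\mathcal G(\chi)+2(1-\tau)M-4\tau(1-\tau)\,r(\chi)^2 . \tag{S11}
$$
Both $\mathcal G(\chi)$ and $2M$ are at most $\gamma_k$, so $r(\chi)=0$ and hence $r(\psi)=0$. By Proposition 1, $\psi$ is noise, which contradicts $\tau>0$. Thus $\tau\in\{0,1\}$. When $\tau=0$, Proposition 1 gives the statement about atoms.

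(ii) Take a maximising sequence $\psi_n$ that converges weakly to some $\psi'$. Put $\tau=E\psi'^2$ and $\psi_n''=\psi_n-\psi'$. Then $E\psi_n''^2\to1-\tau$, and $\chi=\psi'/\sqrt\tau$ is feasible if $\tau>0$.

The maps $g\mapsto E(g\Psi)$ and $g\mapsto E(g\psi'\Psi)$ are Hilbert–Schmidt by (S1), so they send $\psi''_n$ to zero in norm. The calculation in (i) therefore gives (S11) in the limit, with the terms in $\chi$ absent if $\tau=0$. Since $\gamma_k>2M$, this forces $\tau=1$ and $\mathcal G(\chi)=\gamma_k$. No maximiser can be noise, so all are informative by (i).

(iii) Informative coordinates are competitive and mutually uncorrelated, so Theorem 2 allows at most three. The $\gamma_k$ are nonincreasing. If $\gamma_4>2M$, then (ii) would give four informative coordinates, so $\gamma_k=2M$ for $k\ge4$. If $f_0(X)$ has no atoms, every coordinate that exists is informative by (i), so at most three exist. ∎

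### S7 Proof of Theorem 4

Let $S=\sum_jr_j$. By (S2), $S\le M$ and the eigenvalues of $(\langle m_i,m_j\rangle)$ lie in $[0,1]$. Hence $\sum_{i,j}\langle m_i,m_j\rangle^2\le S$. By (S3), $\|\sum_js_j\|\le(dM-S)/\sqrt M$. So (3) gives
$$
\tfrac12\mathcal G(\psi)\le d^2M-2dS+S^2/M+2S\le d^2M-(2d-3)S .
$$
By Proposition 1, a maximiser scores at least $2d^2M$, so it has $S=0$. The same proposition shows that it is noise and vanishes outside an atom. ∎

### S8 Proofs of Proposition 2 and the claims in Example 1

Parts (i) and (ii) of Theorem 3 hold for $\mathcal G_\lambda$. The noise level is unchanged, and the last term of (S11) is simply multiplied by $\lambda$. If $\lambda\le1$, an informative coordinate satisfies $\mathcal G\ge\mathcal G_\lambda\ge2M$, so Theorem 2 applies.

In Example 1, $M=K-1$. An informative $\psi$ has $m=\psi$, $s=\psi^2-1$ and $\mathcal G_\lambda(\psi)=2E\psi^4-2+4\lambda$. Inequality (S3) becomes
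$$
E\psi^4\le K-2+1/(K-1),
$$
with equality for a standardised class indicator.

For $K\ge4$ there is no other case of equality, up to sign. Indeed, equality and (S4) force $\omega=0$. Then $\psi^2-1$ is a multiple of $\psi$, so $\psi$ takes two values. If these have probabilities $q$ and $1-q$, then $E\psi^4=1/\{q(1-q)\}-3$, which forces $\min(q,1-q)=1/K$.

Suppose that the first $k-1$ coordinates are Helmert contrasts, the $i$th comparing class $i$ with classes $i+1,\ldots,K$. The feasible informative functions at step $k$ are those that vanish on the first $k-1$ classes. Apply the preceding bound to the remaining $n=K-k+1\ge2$ classes. It shows that the next Helmert contrast is the best informative function, uniquely up to sign and relabelling when $n\ge4$. Its score exceeds $2M$ by
$$
4\lambda-\frac{2K}{n}\Big(2-\frac1{n-1}\Big). \tag{S12}
$$
This is positive whenever $n\ge\max(4,K/\lambda)$, which completes the proof of Proposition 2.

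For $\lambda=1$, (S12) has the sign of $n/(2n-3)-(k-1)$. It is positive for $k=1$ and for $(K,k)=(3,2)$. It is zero for $(K,k)=(4,2)$ and $(4,3)$. For $K\ge5$ it is negative at $k=2$, so no coordinate after the first is informative. These are the counts stated in Example 1. ∎
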